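# AVERAGING THE NEAREST NEIGHBOR RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which weighted means of the successive predictions of the nearest neighbor rule converge almost everywhere. Arithmetic means do not, even for bounded functions. Logarithmic means converge for every integrable function on $\mathbb R^d$, but for the rule defined by nested partitions the sharp condition is $L\log\log L$.

## 1 Theorems and open problems

Let $x_1,x_2,\dots$ be independent random points of a probability space $(S,\lambda)$, each with distribution $\lambda$, and let $f:S\to\mathbb R$ be measurable. Following Mycielski [13], we measure nearness in one of two ways.

*The Euclidean case.* Here $\lambda$ is any Radon probability measure on $S=\mathbb R^d$, and $\rho(x,z)=|x-z|$.

*The partition case.* Here $\mathcal P_0=\{S\},\mathcal P_1,\dots$ are successively finer finite or countable partitions which generate the measurable sets up to null sets. We write $A_j(x)$ for the cell of $\mathcal P_j$ containing $x$, and put $\rho(x,z)=\inf\{2^{-j}:z\in A_j(x)\}$.

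Let $\iota_n=\iota_n(x)$ be the largest $i\le n$ that minimizes $\rho(x,x_i)$, and let $a_n=x_{\iota_n}$. The nearest neighbor rule predicts $f_n(x)=f(a_n)$. At a Lebesgue point of a bounded $f$ these predictions converge in probability (see Devroye [4], and Cesari and Colomboni [2] for a converse). Mycielski showed that convergence almost everywhere can fail, and proposed to restore it by taking arithmetic means. We ask *which means restore it, and for which functions*.

By *weights* we mean numbers $w_n\ge0$ with $w_1=1$ and $W_n=W(n)=w_1+\dots+w_n\to\infty$. Put $W_0=0$ and
$$M_nf(x)=\frac1{W_n}\sum_{i=1}^n w_if_i(x).$$
The weights *learn* $f$ if, for $\lambda$-almost every $x$, $M_nf(x)\to f(x)$ almost surely.

Denote the measures of the open and closed balls about $x$ through $z$ by
$$u(x,z)=\lambda\{z':\rho(x,z')<\rho(x,z)\},\qquad v(x,z)=\lambda\{z':\rho(x,z')\le\rho(x,z)\}.$$

**Theorem 1.** *Fix $x$, and suppose that $v(x,\cdot)\le Cu(x,\cdot)$ almost everywhere for some constant $C$. For every measurable $f$ the following are equivalent:*

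(a) *$f_n(x)\to f(x)$ almost surely;*

(b) *$\frac1n\sum_{i\le n}f_i(x)\to f(x)$ with positive probability;*

(c) *$\displaystyle\int_{\{|f-f(x)|>\varepsilon\}}\frac{d\lambda(z)}{v(x,z)}<\infty$ for every $\varepsilon>0$.*

The hypothesis holds for absolutely continuous measures on $\mathbb R^d$, and for Lebesgue measure with the dyadic partitions of $[0,1)$. So in these cases arithmetic means gain nothing. In Section 5 we give a set of arbitrarily small measure whose characteristic function violates (c) at every point outside the set.

Consequently Theorems 2 and 4 of [13], which assert that arithmetic means learn every bounded $f$, are false. The argument there claims that the good neighbors have frequency 1 in $a_1,a_2,\dots$. But a bad neighbor found at time $n$ is typically kept for a time of order $n$.

Other weights do succeed. Define probability measures $\nu_0,\nu_1,\dots$ on $\{2,3,\dots\}$ by
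$$\nu_j(n)=2^{-j}\cdot\text{length of }\big((W_{n-1},W_n]\cap(2^j,2^{j+1}]\big).$$
For an integer $q\ge2$, the *$q$-blocks* are the sets of integers $(q^k,q^{k+1}]$, $k\ge0$. For $0<\varepsilon<1$, let $N_j(\varepsilon,q)$ be the least number of $q$-blocks whose union has $\nu_j$-measure at least $\varepsilon$.

**Theorem 2.** *In the Euclidean case, the weights learn every bounded measurable $f$, for every $\lambda$, if and only if*
$$\text{for every }\varepsilon\in(0,1)\text{ there is a }q\text{ with }\sum_j q^{-N_j(\varepsilon,q)}<\infty.\tag1$$
*Condition (1) is also sufficient in the partition case.*

Let $\beta_k=1-W(2^k)/W(2^{k+1})$. This is the share of the weight up to time $2^{k+1}$ that falls in the last 2-block.

**Corollary.** *If $\beta_k\log k\to0$, the weights learn every bounded measurable $f$. In the Euclidean case the converse holds when $\beta_k$ is eventually nonincreasing.*

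For example, if $W_n=n^{1/(\log\log n)^a}$ for large $n$, where $a>0$, then all bounded functions are learned exactly when $a>1$.

For unbounded functions put $K(t)=\#\{k\ge0:\beta_k\ge1/t\}$. Let $\Phi$ be a nondecreasing function on $[1,\infty)$ with $\Phi(t)\ge t$ and $\sup_t\Phi(2t)/\Phi(t)<\infty$.

**Theorem 3.** *In the Euclidean case, the weights learn every $f$ with $\int\Phi(1+|f|)\,d\lambda<\infty$, for every $\lambda$, if and only if*
$$\sup_{t\ge1}K(t)/\Phi(t)<\infty.\tag2$$

Thus all of $L^p$, $1\le p<\infty$, is learned exactly when $(\beta_k)$ is in weak $\ell^p$. For $W_n=\exp((\log n)^a)$ with $0<a<1$, this means $a\le1-1/p$.

Theorems 2 and 3 assume no regularity of the weights, and their conditions do not depend on $d$. When a condition fails, Lebesgue measure on the cube already gives a counter-example.

The *logarithmic weights* $w_n=1/n$ have $\beta_k\le1/(k+1)$, so they learn every integrable function on $\mathbb R^d$. They do so even when the observed values are noisy.

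**Theorem 4.** *Let $(x_i,y_i)$ be independent identically distributed points of $\mathbb R^d\times\mathbb R$ with $\mathbf E|y_1|<\infty$, and let $\lambda$ be the distribution of $x_1$. Then for $\lambda$-almost every $x$, almost surely,*
$$\frac1{\log n}\sum_{i=1}^n\frac{y_{\iota_i(x)}}i\longrightarrow\mathbf E(y_1\mid x_1=x).$$

Mycielski asked about integrable functions in both cases. For logarithmic means the two answers differ.

**Theorem 5.** *In the partition case, the logarithmic weights learn every $f$ with $\int|f|\log\log(16+|f|)\,d\lambda<\infty$.*

*Conversely, suppose $\Phi(t)=o(t\log\log t)$. Then there are partitions $\mathcal P_j$ of $[0,1)$ into equal intervals, and an $f\ge0$ with $\int_0^1\Phi(1+f)<\infty$, such that, for Lebesgue measure and every $x$, the logarithmic means $M_nf(x)$ are almost surely unbounded.*

Several earlier results are related to these. Jamison, Orey and Pruitt [9] characterized, by a counting function, the weights that give the strong law for independent identically distributed integrable variables. Condition (2) is modeled on theirs, with blocks in place of single terms. Their own condition is satisfied by arithmetic means, which fail here. The contrast between arithmetic and logarithmic means is familiar from almost sure central limit theory, where Hörmann [8] located the critical weights under regularity assumptions.

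Devroye [5] gave necessary and sufficient conditions for pointwise convergence of estimates that weight the neighbors by rank. Devroye and Wise [6] averaged neighbors taken from disjoint, and hence independent, parts of the sample. Theorem 4 is a universal strong law for conditional expectations in the sense of Kozek, Leslie and Schuster [11]. Algoet and Györfi [1] and Walk [17] proved such laws for estimates with a smoothing parameter, whereas Theorem 4 uses only the output of the single nearest neighbor rule.

The loss in Theorem 5 is caused by ties. That ties obstruct Stone's geometric lemma outside Euclidean spaces was shown by Collins, Kumari and Pestov [3].

We leave two problems open: *to find the analogue of Theorem 3 in the partition case*, and *to extend Theorem 2 to general summability matrices*.

## 2 Proofs of Theorem 1 and of sufficiency in Theorem 2

We write $B(x,R)=\{z:\rho(x,z)\le R\}$, and $C$ for constants that may change from line to line. Three facts will be used repeatedly.

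1° For every $x$ we have $v(x,z)>0$ for almost all $z$, so $\iota_n\to\infty$ almost surely. Hence ignoring finitely many sample points changes only finitely many $a_n$. By Kolmogorov's zero-one law, the events $\{M_nf(x)\to f(x)\}$ and $\{\sup_nM_nf(x)=\infty\}$ have probability 0 or 1.

2° In an independent identically distributed sequence without ties, call $n$ a *record* if the $n$th term is smaller than all earlier ones. These events are independent and have probabilities $1/n$ (Rényi [14]). So $(m,n]$ contains no record with probability $m/n$.

3° Let $g$ be integrable. For almost every $x$, all balls $B(x,R)$ with $R>0$ have positive measure, and the mean of $|g-g(x)|$ over $B(x,R)$ tends to 0 as $R\to0$. This follows from Besicovitch's theorem [12, Corollary 2.14] in the Euclidean case, and from martingale convergence in the partition case. For such $x$, $\rho(x,a_n)\to0$ almost surely.

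We shall combine 3° with the following observation. Suppose $g\ge0$ has mean at most $\delta$ over $B(x,R)$ for all $0<R\le R_0$. If $h\ge0$ is a nonincreasing function of $\rho(x,\cdot)$ that vanishes outside $B(x,R_0)$, then
$$\int gh\,d\lambda\le\delta\int h\,d\lambda.\tag3$$
Indeed, each nonempty set $\{h>s\}$ is a monotone limit of such balls, and we integrate over $s>0$.

PROOF OF THEOREM 1. Clearly (a) implies (b). Put $U=\{|f-f(x)|>\varepsilon\}$. If (c) holds, then
$$\sum_i\mathbf P(\iota_i=i,\ x_i\in U)=\int_U\sum_i(1-u)^{i-1}d\lambda=\int_U\frac{d\lambda}u<\infty.$$
Since $\iota_n\to\infty$, almost surely $a_n\notin U$ for all large $n$. This gives (a).

Now suppose $\int_Ud\lambda/v=\infty$. Let $F_k$ be the event that, for some $i\in(2^k,2^{k+1}]$, the point $x_i$ lies in $U$ and is strictly nearer to $x$ than every other $x_l$ with $l\le2^{k+2}$. Then
$$p_k=\mathbf P(F_k)=2^k\int_U(1-v)^{2^{k+2}-1}d\lambda.$$
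If $0<v\le1/8$, there is a $k\ge0$ with $1/4<2^{k+2}v\le1/2$, and for it $2^k(1-v)^{2^{k+2}-1}\ge1/(32v)$. Hence $\sum p_k=\infty$.

For $l\ge k+2$, drop from $F_l$ the conditions on the first $2^{k+2}$ sample points. This gives
$$\mathbf P(F_k\cap F_l)\le p_k\,2^l\int_U(1-v)^{2^{l+1}-1}d\lambda=2p_kp_{l-1}.$$
By the Kochen–Stone inequality [10],
$$\mathbf P(F_k\text{ infinitely often})\ge\limsup_n\frac{(\sum_{k\le n}p_k)^2}{\sum_{k,l\le n}\mathbf P(F_k\cap F_l)}\ge\frac12.$$
Let $\bar f_n$ be the $n$th arithmetic mean. On $F_k$ we have $2\bar f_{2^{k+2}}(x)-\bar f_{2^{k+1}}(x)=f(x_i)$, which differs from $f(x)$ by more than $\varepsilon$. So convergence to $f(x)$ fails with positive probability, and by 1° almost surely. Thus (b) implies (c). □

PROOF OF SUFFICIENCY IN THEOREM 2. Take $x$ as in 3° for $g=f$, and put $\varphi=|f-f(x)|$. We may assume $\varphi\le1$. The distribution of $a_n$ has density $\sum_{i\le n}(1-u)^{i-1}(1-v)^{n-i}$, which is a nonincreasing function of $\rho(x,\cdot)$. So (3) and 3° give $\mathbf E\varphi(a_n)\to0$.

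Fix $\varepsilon$ and take $q$ from (1). Since $N_j(\varepsilon,q)\le mN_j(\varepsilon,q^m)$, we may replace $q$ by a power and assume $\log q\ge1/\varepsilon$. Let $j$ be so large that $N=N_j(\varepsilon,q)\ge2$, and put $c_k=\nu_j((q^k,q^{k+1}])$.

We claim that independent variables $V_k\in[0,1]$ with means at most $1/q$ satisfy
$$\mathbf P\Big(\sum_kc_kV_k>4\varepsilon\Big)\le q^{-N}.\tag4$$
The $N-1$ largest $c_k$ have sum less than $\varepsilon$, so each of the others is at most $\varepsilon/(N-1)$. Put $s=(N-1)(\log q)/\varepsilon$. For these other $k$ we have $sc_k\le\log q$, and convexity gives
$$\mathbf Ee^{sc_kV_k}\le1+\frac{e^{sc_k}-1}q\le\exp\Big(\frac{sc_k}{\log q}\Big).$$
By Markov's inequality, the probability in (4) is at most $\exp(-3\varepsilon s+s/\log q)\le q^{-2(N-1)}\le q^{-N}$.

Take auxiliary independent uniform variables $\xi_i$, and order the pairs $(\rho(x,x_i),\xi_i)$ lexicographically. Let $D_k$ be the event that this sequence has no record in $(q^{k-1},q^k]$. By 2°, the $D_k$ are independent and have probability $1/q$.

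For $n\in(q^k,q^{k+1}]$, let $a_n'$ be the neighbor computed from the points $x_i$ with $q^{k-1}<i\le n$. Outside $D_k$ we have $a_n=a_n'$. When $c_k>0$, let $Z_k$ be the $\nu_j$-average of $\varphi(a_n')$ over this block. Then, for large $j$,
$$\sigma_j:=\sum_n\nu_j(n)\varphi(a_n)\le\sum_kc_k(1_{D_k}+Z_k).$$
The $Z_k$ with $k$ of a given parity are independent. For large $j$ their means are at most $1/q$, because the support of $\nu_j$ moves off to infinity. Three applications of (4) give $\mathbf P(\sigma_j>12\varepsilon)\le3q^{-N_j(\varepsilon,q)}$.

Since $\varepsilon$ is arbitrary, the Borel–Cantelli lemma gives $\sigma_j\to0$ almost surely. Finally, if $2^j<W_n\le2^{j+1}$, then
$$|M_nf(x)-f(x)|\le2^{-j}\Big(1+\sum_{l\le j}2^l\sigma_l\Big)\to0.\qquad\square$$

PROOF OF THE COROLLARY, GIVEN THEOREM 2. Suppose $\beta_k\log k\to0$. Let $j$ be large and let $\nu_j$ charge $(2^k,2^{k+1}]$. Then $2^j<W(2^{k+1})\le2W(2^k)<2^{j+2}$, so this block has $\nu_j$-measure at most $4\beta_k$. Also $k\ge j$, since $W(2^{k+1})=2^{o(k)}$. Hence $N_j(\varepsilon,2)/\log j\to\infty$, and (1) holds.

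Conversely, let $\beta_k$ be nonincreasing for $k\ge k_0$, and suppose that $\beta_k\ge c/\log k$ for some $c\in(0,1)$ and infinitely many $k$. For such a $k$ put $L=\lceil(2/c)\log k\rceil$. Over any $L$ consecutive 2-blocks with indices in $[k_0,k)$, $W$ grows by a factor of at least $e^2>4$. These blocks therefore carry the whole of some $\nu_j$. They meet at most $L\log2/\log q+2$ of the $q$-blocks, so $N_j(\varepsilon,q)\le\varepsilon L\log2/\log q+3$.

Disjoint runs of blocks give different $j$. The series in (1) is thus at least $q^{-3}2^{-\varepsilon L}\lfloor(k-k_0)/L\rfloor$. For $\varepsilon=c/2$ this is unbounded along our values of $k$, whatever $q$ is. □

## 3 Proofs of sufficiency in Theorem 3 and of Theorem 4

We allow noise from the start. Let the pairs $(x_i,y_i)$ be independent and identically distributed, with $\mathbf E|y_1|<\infty$ and $f(z)=\mathbf E(y_1\mid x_1=z)$. Put $M_n=W_n^{-1}\sum_{i\le n}w_iy_{\iota_i}$. The noiseless case is $y_i=f(x_i)$.

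Fix $x$, and let $1=T_1<T_2<\cdots$ be the times $n$ at which $\iota_n=n$. Put
$$\theta(i,n)=1-\frac{W_{i-1}}{W_n},\qquad\theta_s=\theta(T_s,T_{s+1}-1).$$
Thus $\theta_s$ is the share of the total weight held by the $s$th neighbor just before it is replaced.

**Proposition 1.** *In both the Euclidean and the partition case, the following holds for almost every $x$. If for some $r\ge2$*
$$\sum_s\min\{1,\theta_s(1+|y_{T_s}|)\}^r<\infty\quad\text{almost surely},\tag5$$
*then $M_n\to f(x)$ almost surely.*

We use two martingale theorems. For a filtration $(\mathcal G_s)$ write $\mathbf E_s=\mathbf E(\,\cdot\mid\mathcal G_s)$.

- Lévy's extension of the Borel–Cantelli lemma [7]: if $Z_s\ge0$ are adapted and uniformly bounded, then almost surely $\sum Z_s$ and $\sum\mathbf E_{s-1}Z_s$ converge or diverge together.
- The Robbins–Siegmund theorem [15]: let $Y_s\ge0$ be adapted, let $e_s,e_s',d_s\ge0$ be $\mathcal G_{s-1}$-measurable, and suppose $\mathbf E_{s-1}Y_s\le(1+e_s)Y_{s-1}+e_s'-d_s$. Then, almost surely on $\{\sum(e_s+e_s')<\infty\}$, the sequence $Y_s$ converges and $\sum d_s<\infty$.

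PROOF. It suffices to prove $\limsup M_n\le f(x)$ for nonnegative labels. Indeed, (5) passes to the labels $y_i^\pm$ and $m-\min(y_i^\pm,m)$, $m=1,2,\dots$. The inequality for all of these shows that the means of $y^\pm$ converge to $\mathbf E(y_1^\pm\mid x_1=x)$.

So let $y_i\ge0$, take $x$ as in 3° for $g=f$, and fix $b>\delta>f(x)$. Let $\mathcal G_s$ be generated by $T_{s+1}$ and the pairs $(x_i,y_i)$ with $i<T_{s+1}$.

Given $\mathcal G_{s-1}$, the pair $(x_{T_s},y_{T_s})$ is distributed as $(x_1,y_1)$ conditioned on $x_1\in B(x,\rho(x,x_{T_{s-1}}))$. Given this pair as well, $T_{s+1}-T_s$ is geometric with parameter $v(x,x_{T_s})$. Now $\theta_s$ is a nondecreasing function of $T_{s+1}-T_s$, so its conditional mean is a nonincreasing function of $\rho(x,x_{T_s})$. By (3),
$$\mathbf E_{s-1}(\theta_sy_{T_s})\le\delta\,\mathbf E_{s-1}\theta_s\tag6$$
as soon as $x_{T_{s-1}}$ is near enough to $x$. Almost surely this is so for all large $s$.

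Put $X_s=\min(1,\theta_sy_{T_s})$, and define
$$G_0=0,\qquad G_s=(1-\theta_s)G_{s-1}+X_s.$$
The numbers $M_{T_{s+1}-1}$ obey the same recursion with $\theta_sy_{T_s}$ in place of $X_s$, and by (5) the two recursions eventually agree. Since $W_n\to\infty$, we have $\prod_{s\ge s_0}(1-\theta_s)=0$ for every $s_0$. Hence $M_{T_{s+1}-1}-G_s\to0$ and $\sum\theta_s=\infty$. Also $M_n$ is monotone for $T_s-1\le n\le T_{s+1}-1$. It remains to show that $\limsup G_s\le b$.

Choose $\kappa\in(0,1)$ with $\eta=(1-\kappa)b-(1+\kappa)\delta>0$, and let $\Psi(g)=((g-b)^+)^r$. For all real $g$ and $D$,
$$\Psi(g+D)\le\Psi(g)+\Psi'(g)(D+\kappa|D|)+C|D|^r.\tag7$$
This is clear for $g\le b$. For $g>b$, homogeneity reduces it to the case $g-b=1$. There it holds for small $|D|$ by differentiability, and for the remaining $D$ if $C$ is large.

Apply (7) with $g=G_{s-1}$ and $D=X_s-\theta_sG_{s-1}$. We have
$$D+\kappa|D|\le(1+\kappa)X_s-(1-\kappa)\theta_sG_{s-1},\qquad|D|^r\le C(X_s^r+\theta_s^r)(1+\Psi(G_{s-1})).$$
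Moreover $\Psi'(G_{s-1})=0$ unless $G_{s-1}>b$. So, whenever (6) holds,
$$\mathbf E_{s-1}\Psi(G_s)\le(1+e_s)\Psi(G_{s-1})+e_s-\eta\,\Psi'(G_{s-1})\,\mathbf E_{s-1}\theta_s,$$
where $e_s=C\,\mathbf E_{s-1}(X_s^r+\theta_s^r)$. For the finitely many other $s$ we add a finite $\mathcal G_{s-1}$-measurable term on the right.

By Lévy's lemma, $\sum e_s<\infty$ and $\sum\mathbf E_{s-1}\theta_s=\infty$ almost surely. By the Robbins–Siegmund theorem, $\Psi(G_s)$ converges and $\sum\Psi'(G_{s-1})\mathbf E_{s-1}\theta_s<\infty$. The limit of $\Psi(G_s)$ must therefore be 0. □

To verify (5), put, with $u=u(x,z)$ and $v=v(x,z)$,
$$\Gamma(x,z,t)=\sum_{1\le i\le n}(1-u)^{i-1}(1-v)^{n-i}\,v\,\min\{1,t\theta(i,n)\}^r,\tag8$$
the sum being over both $i$ and $n$. Given $x_i=z$, the coefficient of the minimum is the probability that $i$ and $n+1$ are consecutive terms of $(T_s)$. Hence *the series in (5) has expectation $\mathbf E\,\Gamma(x,x_1,1+|y_1|)$*.

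PROOF OF SUFFICIENCY IN THEOREM 3. We begin with the cone argument of Stone [16]. Fix $z$, and divide $\mathbb R^d\setminus\{z\}$ into $c_d$ cones with vertex $z$ and angular diameter less than $\pi/3$. If $x,x'$ lie in one cone $Q$ and $|x'-z|\le|x-z|$, then $|x'-x|<|x-z|$. Hence $u(x,z)\ge\lambda(Q\cap B(z,|x-z|))$ for $x\in Q$, and so $\lambda\{x\ne z:u(x,z)\le\tau\}\le c_d\tau$. It follows that
$$\int_{x\ne z}(1-u(x,z))^m\,d\lambda(x)\le\frac{c_d}{m+1}.\tag9$$

Choose $r\ge2$ with $2^r>\sup_t\Phi(2t)/\Phi(t)$. By (2), for $t\ge1$,
$$\sum_k\min(1,t\beta_k)^r\le\sum_{m\ge0}2^{-mr}K(2^{m+1}t)\le C\Phi(t).$$

The terms of (8) with $i=1$ add up to at most 1. If $i\in(2^k,2^{k+1}]$ and $n\in(2^{k+L},2^{k+L+1}]$, then $\theta(i,n)\le\beta_k+\dots+\beta_{k+L}$. For fixed $i$, the coefficients belonging to these $n$ add up to at most $(1-u)^{2^{k+L}}$, because $u\le v$. So (9) and Hölder's inequality give
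$$\begin{aligned}\int_{x\ne z}\Gamma(x,z,t)\,d\lambda(x)&\le1+c_d\sum_{k,L\ge0}2^{-L}\min\{1,t(\beta_k+\dots+\beta_{k+L})\}^r\\&\le1+c_d\sum_{L\ge0}2^{-L}(L+1)^r\sum_k\min(1,t\beta_k)^r\le C\Phi(t).\end{aligned}$$

If $\mathbf E\Phi(1+|y_1|)<\infty$, Fubini's theorem now gives (5) at almost every $x$ that is not an atom of $\lambda$, and Proposition 1 applies. If $x$ is an atom and there is no noise, then almost surely $f_n(x)=f(x)$ for all large $n$. □

PROOF OF THEOREM 4. Take $w_n=1/n$, $\Phi(t)=t$ and $r=2$, and note that $W_n\sim\log n$. The preceding proof deals with the points that are not atoms.

Let $x$ be an atom of mass $v$. Almost surely $x_{T_s}=x$ for all but finitely many $s$. Since $\theta(i,i+L-1)\le L/i$,
$$\Gamma(x,x,t)\le\sum_{L\ge1}v(1-v)^{L-1}\sum_i\min(1,tL/i)^2\le Ct/v.$$
So the terms of (5) with $x_{T_s}=x$ have a finite expected sum, and Proposition 1 applies again. □

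## 4 Proof of the first part of Theorem 5

Take $w_n=1/n$ and $r=2$, and discard the cells of measure zero. If a set $\bigcap_jA_j(x)$ has positive measure, then $f$ is almost everywhere constant on it, and convergence there is immediate. Let $S'$ be the complement of the union of these sets. By Proposition 1 it is enough to prove
$$\int\Gamma(x,z,1+|f(z)|)\,d\lambda(z)<\infty\quad\text{for almost every }x\in S'.\tag{10}$$
For $x\in S'$, almost every $z$ lies in some $A_j(x)\setminus A_{j+1}(x)$. Then $v=\lambda(A_j(x))$ and $u=\lambda(A_{j+1}(x))$. Write $k=k(x,z)=\log(e/v)$.

**Proposition 2.** *For $t\ge1$,*
$$\Gamma(x,z,t)\le C\min\Big\{\frac1u,\ \frac t{kv},\ \frac{t^2}{k^2v}\Big\}.$$

PROOF. The first bound follows from $\Gamma\le\sum_i(1-u)^{i-1}$. For the others, note that
$$\theta(i,i+L-1)\le\frac{2\log(1+L/i)}{\log(1+L)}.$$
With $a=2t/\log(1+L)$ this gives
$$\sum_i\min\{1,t\theta(i,i+L-1)\}^2\le L\int_0^\infty\min\{1,a\log(1+1/s)\}^2ds\le CL\min(a,a^2).$$
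Now $\Gamma$ is at most the mean of the left side when $L$ is geometric with parameter $v$. Splitting at $L=v^{-1/2}$ shows that $\mathbf E[L/\log^p(1+L)]\le C/(k^pv)$ for $p=1,2$. □

In the partition case $v(x,z)=v(z,x)$, so $\lambda\{x:v(x,z)\le\tau\}\le\tau$. Therefore
$$\int_{\{m\le k<m+1\}}\frac{d\lambda(x)}{v(x,z)}\le e\qquad(m=1,2,\dots).\tag{11}$$
Together with the third bound of Proposition 2, this gives
$$\int_{S'}\Gamma(x,z,t)\,d\lambda(x)\le Ct^2.\tag{12}$$
Outside a small set of points $x$ there is a better bound.

**Proposition 3.** *For every $t\ge16$ there is a set $Z_t$ with $\lambda(Z_t)\le(\log t)^{-2}$ such that, for all $z$,*
$$\int_{S'\setminus Z_t}\Gamma(x,z,t)\,d\lambda(x)\le Ct\log\log t.$$

PROOF. Put $k_j(x)=\log(e/\lambda(A_j(x)))$ and $\Delta_j=k_{j+1}-k_j$. Define
$$c_j=\min\{e^{\Delta_j}/t,\ 1/k_j\}\quad\text{if }\Delta_j\ge1\text{ and }k_j<t,$$
and $c_j=0$ otherwise. We first show that, at every point,
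$$\sum_jc_j\le C_0\log\log t.\tag{13}$$

For $1\le m\le\lceil\log t\rceil$, consider the $j$ with $te^{-m}\le k_j<te^{1-m}$. For these, $c_j\le\min(e^{\Delta_j},e^m)/t$. Since $e^s/s$ increases for $s\ge1$, we get both $c_j\le e^m/t$ and $c_j\le e^m\Delta_j/(mt)$. Apart from the last such $j$, if there is one, the $\Delta_j$ add up to at most $te^{1-m}$. So these $c_j$ add up to at most $e/m+e^m/t$. Summing over $m$ proves (13).

Let $\alpha_j$ be the conditional expectation of $c_j$ given $\mathcal P_j$. The function $c_j$ is $\mathcal P_{j+1}$-measurable with values in $[0,1]$. So the conditional expectation of $e^{-c_j}$ given $\mathcal P_j$ is at most $1-\alpha_j/2\le e^{-\alpha_j/2}$. By iteration and Fatou's lemma,
$$\int\exp\sum_j(\alpha_j/2-c_j)\,d\lambda\le1.$$
Put $C_1=2C_0+4$ and $Z_t=\{\sum_j\alpha_j>C_1\log\log t\}$. By (13) and Markov's inequality, $\lambda(Z_t)\le(\log t)^{-2}$.

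Now fix $z$. By (11) and the third bound of Proposition 2, the points $x$ with $k\ge t$ contribute at most $Ct$ to the integral. By (11) and the first bound, so do the points with $k<t$ and $v<eu$.

Almost every remaining $x$ lies in some $A_j(z)\setminus A_{j+1}(z)$ and has $\Delta_j(x)\ge1$ and $k_j(x)<t$. For such $x$ the first two bounds give $\Gamma(x,z,t)\le Ct\,c_j(x)/\lambda(A_j(z))$. The remaining points outside $Z_t$ thus contribute at most
$$Ct\sum_{j:\,A_j(z)\not\subset Z_t}\alpha_j(z).$$
The function $\alpha_0+\dots+\alpha_j$ is constant on $A_j(z)$, so it is at most $C_1\log\log t$ there whenever $A_j(z)\not\subset Z_t$. This bounds the last sum by $C_1\log\log t$. □

To prove (10), let $U_4=\{1+|f|\le16\}$ and $U_l=\{2^{l-1}<1+|f|\le2^l\}$ for $l>4$. Put $h_l(x)=\int_{U_l}\Gamma(x,z,2^l)\,d\lambda(z)$. By (12), each $h_l$ is finite almost everywhere on $S'$. By Proposition 3,
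$$\sum_l\int_{S'\setminus Z_{2^l}}h_l\,d\lambda\le C\sum_l\lambda(U_l)\,2^l\log l<\infty.$$
Almost every $x$ belongs to only finitely many of the sets $Z_{2^l}$. Hence $\sum_lh_l<\infty$ almost everywhere on $S'$, which gives (10). □

## 5 Counter-examples

We begin with arithmetic means. Let $\lambda$ be Lebesgue measure on $[0,1)$, and let $A_k(x)$ be the dyadic interval of length $2^{-k}$ containing $x$. Let $U_j$ consist of the numbers whose binary digits in places $4^j+1,\dots,4^j+j$ are zero. Put $U=\bigcup_{j\ge j_0}U_j$, so that $\lambda(U)\le2^{1-j_0}$.

For $k<4^j$, the set $U_j$ occupies the fraction $2^{-j}$ of $A_k(x)\setminus A_{k+1}(x)$. On this interval $v(x,\cdot)\le2^{1-k}$, both for the Euclidean distance and for the dyadic partitions. Thus $\int_Ud\lambda/v\ge2^{j-2}$ for every $j\ge j_0$. By Theorem 1, at every $x\notin U$ the arithmetic means for $f=1_U$ almost surely fail to converge to $f(x)$.

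For general weights, let $\lambda$ be Lebesgue measure on $[0,1]^d$. Almost surely there are no ties, so the times with $\iota_n=n$ are the records of 2°, and their distribution does not depend on $x$.

By *$(t,\pi)$-labels* we mean independent variables $\zeta_i$, independent of the sample, which equal $t$ with probability $\pi$ and 0 otherwise. Write $M_n\zeta=W_n^{-1}\sum_{i\le n}w_i\zeta_{\iota_i}$.

**Proposition 4.** *Let $c>0$. Suppose that for every $m\ge2$ there are $t_m\ge1$ and $\pi_m\le2^{-m}$ such that $(t_m,\pi_m)$-labels satisfy*
$$\mathbf P\Big(\sup_{n\ge m}M_n\zeta>c\Big)>1-2^{-m}.\tag{14}$$
*Then there are sets $U_m$ of measure $\pi_m$ such that the weights do not learn $f=\sup_mt_m1_{U_m}$.*

PROOF. Choose $n_m$ so that (14) still holds with $n$ restricted to $[m,n_m]$. Let $x$ also be random, with distribution $\lambda$ and independent of the sample. For an integer $h\ge1$, let $U^h$ be the set of points $z$ of the cube whose first coordinate, multiplied by $h$, has fractional part less than $\pi_m$.

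If $g$ is bounded and 1-periodic in each variable, then $g(h\,\cdot)$ converges weak-star to the mean of $g$ as $h\to\infty$ (Fejér's lemma). Test this against the finitely many events that specify $\iota_1(x),\dots,\iota_{n_m}(x)$. It follows that the joint distribution of $(\iota_i(x),t_m1_{U^h}(x_i))_{i\le n_m}$ converges to that of $(\iota_i,\zeta_i)_{i\le n_m}$.

So for large $h$ the set $U_m=U^h$ satisfies (14) with $M_n(t_m1_{U_m})(x)$ in place of $M_n\zeta$. By the Borel–Cantelli lemma, $f$ is finite almost everywhere, and $\limsup M_nf(x)\ge c$ almost surely for almost all $x$. But $f=0$ on a set of measure at least $1/2$. □

For even $q$ and $k\ge1$, let $R_k$ be the event that there is a record in $(q^k/2,q^k]$, that the last such record has label $t$, and that there is no record in $(q^k,q^{k+1}]$. Then $\mathbf P(R_k)=\pi/(2q)$, and on $R_k$ we have $\zeta_{\iota_n}=t$ throughout $(q^k,q^{k+1}]$. The event $R_k$ depends only on the records and labels in $(q^{k-1},q^{k+1}]$. Hence events $R_k$ with pairwise nonadjacent indices are independent.

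PROOF OF NECESSITY IN THEOREM 3. Suppose (2) fails. Given $m$, take $q=2$ and $\pi=2^{-m}/\Phi(1+t)$. On $R_k$ we have $M_{2^{k+1}}\zeta\ge t\beta_k$. There are at least $(K(t)-m)/2$ pairwise nonadjacent $k\ge m$ with $t\beta_k\ge1$. Hence
$$\mathbf P\Big(\sup_{n\ge m}M_n\zeta<1\Big)\le\exp\big(-\pi(K(t)-m)/8\big).$$
Since $\Phi(1+t)\le C\Phi(t)$, some $t=t_m$ makes the right side less than $2^{-m}$. Proposition 4, with $c=1/2$, gives an $f$ that is not learned, and
$$\int\Phi(1+f)\,d\lambda\le\Phi(1)+\sum_m\pi_m\Phi(1+t_m)<\infty.\qquad\square$$

PROOF OF NECESSITY IN THEOREM 2. Let $\varepsilon$ be such that the series in (1) diverges for every $q$. Given $m$, take $t=1$, $\pi=2^{-m}$ and $q=2^{m+1}$, so that $\mathbf P(R_k)=q^{-2}$. We claim that almost surely
$$\nu_j\{n:\zeta_{\iota_n}=1\}\ge\varepsilon/2\quad\text{for infinitely many }j.\tag{15}$$

If infinitely many $q$-blocks each carry the whole of some $\nu_j$, then $R_k$ occurs for infinitely many of them, and (15) follows.

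Otherwise, for large $j$, every block charged by $\nu_j$ strictly precedes every block charged by $\nu_{j+2}$. Choose $N_j=N_j(\varepsilon,q)$ blocks of total $\nu_j$-measure at least $\varepsilon$, and list them in increasing order. Keep those in the odd or those in the even positions, whichever are heavier. This leaves a set $I_j$ of at most $(N_j+1)/2$ pairwise nonadjacent indices, whose blocks have total measure at least $\varepsilon/2$.

The event $\bigcap_{k\in I_j}R_k$ has probability at least $q^{-N_j-1}$. For large $j$ we have $\min I_{j+4}\ge\max I_j+2$, so these events are independent along each residue class of $j$ modulo 4. Their probabilities have a divergent sum along some class. The second Borel–Cantelli lemma proves (15).

Let $Z(s)=\zeta_{\iota_n}$ for $W_{n-1}<s\le W_n$. The function $s^{-1}\int_0^sZ$ equals $M_n\zeta$ at $s=W_n$ and is monotone between these points. By (15) it is at least $\varepsilon/4$ at infinitely many of the points $2^{j+1}$. So $\limsup M_n\zeta\ge\varepsilon/4$ almost surely. Proposition 4, with $c=\varepsilon/5$, gives a characteristic function that is not learned. □

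PROOF OF THE SECOND PART OF THEOREM 5. The partition $\mathcal P_j$ will consist of $V_j$ equal half-open intervals, where $V_0=1$ and $V_{j+1}=b_jV_j$ with integers $b_j\ge2$. Put $k_j=\log(eV_j)$. We proceed in stages $m=1,2,\dots$.

At stage $m$, take a large number $t$. First refine the current partition in one step so that $\sqrt t\le k_j\le2\sqrt t$. From then on, as long as $k_j<t/e$, put $b_j=\lfloor t/k_j\rfloor$. Let $I$ be the finite set of these $j$, let $\mathcal P_J$ be the partition reached at the end, and put $\Sigma=\sum_{j\in I}b_j$.

For $j\in I$ we have $b_j\ge t/(2k_j)$ and $k_{j+1}-k_j\le\log(t/k_j)$. Since $k\log(t/k)$ increases for $k\le t/e$, for large $t$
$$\Sigma\ge\frac t2\sum_{j\in I}\frac{k_{j+1}-k_j}{k_j\log(t/k_j)}\ge\frac t2\int_{2\sqrt t}^{t/e}\frac{dk}{k\log(t/k)}\ge\frac t3\log\log t.$$
We can therefore take $t$ so large that $\Phi(1+mt)/\Sigma\le2^{-m}$. Let $f^{(m)}$ equal $mt$ on the initial fraction $1/\Sigma$ of each interval of $\mathcal P_J$, and 0 elsewhere. This completes stage $m$.

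Put $f=\sup_mf^{(m)}$, redefined as 0 on the null set where it is infinite. Then $\int\Phi(1+f)\le\Phi(1)+1$.

Fix $x$ and a stage $m$. For $j\in I$, cut the times $1,\dots,V_{j+1}$ into $b_j$ consecutive slots of length $V_j$. Call a pair $(j,s)$ with $1\le s\le b_j/2$ *good* if the following three conditions hold:

- no sample point up to time $V_{j+1}$ falls in $A_{j+1}(x)$;
- some sample point of slot $2s-1$ falls in $A_j(x)$;
- no sample point of slot $2s$ falls in $A_j(x)$.

The first condition has probability at least $1/4$. Given it, the sample points concerned are independent, and each falls in $A_j(x)$ with a probability between $1/(2V_j)$ and $1/V_j$. So a pair is good with probability at least $\frac14\cdot\frac13\cdot\frac14$. The total number of pairs lies between $\Sigma/3$ and $\Sigma$, so the number of good pairs is at most $\Sigma$ and has mean at least $\Sigma/144$. Hence, with probability at least $1/288$, there are at least $\Sigma/288$ good pairs.

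For a good pair $(j,s)$, one and the same sample point is the neighbor of $x$ throughout slot $2s$. It arrives in slot $2s-1$ and lies in $A_j(x)\setminus A_{j+1}(x)$, so different good pairs give different sample points. All of this is determined by the intervals of $\mathcal P_J$ in which the sample points fall. Given those intervals, the positions inside them are independent and uniform. So, with probability at least
$$c=\tfrac1{288}(1-e^{-1/288}),$$
the neighbor belonging to some good pair $(j,s)$ has $f\ge mt$.

Let $n$ be the end of slot $2s$ for this pair. The slot has logarithmic weight at least $1/b_j$, and $W_n\le k_{j+1}\le k_j+\log t\le2k_j$. Therefore
$$M_nf(x)\ge\frac{mt}{2b_jk_j}\ge\frac m2.$$
Thus $\mathbf P(\sup_nM_nf(x)\ge m/2)\ge c$ for every $m$. The means are unbounded with probability at least $c$, and by 1° almost surely. □
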